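# Feel-Good Thompson Sampling and the Exchange Rate Between Comparisons and Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for dueling bandits with nonlinear rewards depend on the complexity of pairwise reward *differences*, whereas bounds for bandits with numerical ratings depend on the complexity of the rewards themselves. The two kinds of bound look alike, which suggests that comparisons are as useful as ratings. We show that they are not, and we determine the exchange rate. In the worst case over classes of $N$ reward functions of a given complexity, $T$ comparisons and $n\le T$ ratings are worth $T^{2/3}(n+\log N)^{1/3}$ ratings, up to logarithmic factors. In particular, if the reward class has decoupling coefficient or eluder dimension $d$, the minimax regret from comparisons alone is $\tilde\Theta(\sqrt d\,T^{2/3}\log^{1/3}N)$, against $\tilde O(\sqrt{dT\log N})$ from ratings. The algorithm FGTS.CDB of Li, Zhao and Gu attains this rate, and the proof relies on the independence of its two arms. For generalized linear rewards we show that the same algorithm has regret $\tilde O(d\sqrt T)$, although the complexity of the differences can be exponential in $d$.

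## 1 Introduction

Human feedback can be collected as ratings of single responses or as comparisons of two responses. The second option is modeled by contextual dueling bandits. For bounded linear rewards, the choice does not affect the rate: both kinds of feedback allow regret $\tilde O(d\sqrt T)$ (Saha, 2021; Bengs et al., 2022).

The same appears to hold for general reward classes. With ratings, Feel-Good Thompson sampling (FGTS) has regret $O(\sqrt{\mathrm{dc}\,T\log N})$ on a class of $N$ models with decoupling coefficient $\mathrm{dc}$ (Zhang, 2022). Li et al. (2024) introduced a dueling version, FGTS.CDB, and proved a bound of the same form. Their coefficient, which we call $\mathrm{dc}_\Delta$, is however defined on the differences $r(x,a)-r(x,b)$. Taking differences erases the overall level of the reward, and in a nonlinear class this level can reveal where the best arm is. A small $\mathrm{dc}$ therefore need not give a small $\mathrm{dc}_\Delta$. This leads to the following question:

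> *If a reward class is easy to learn from ratings, how well can it be learned from comparisons?*

We answer this question up to logarithmic factors. Our contributions are as follows.

- We prove that FGTS.CDB has regret $O(\sqrt{\mathrm{dc}}\,T^{2/3}\log^{1/3}N)$ under adversarial prompts, with no assumption on the differences. We also prove a nearly matching lower bound for all algorithms. The exponent $2/3$ is already necessary for a class with one real parameter and eluder dimension at most 9.
- We allow a budget of $n$ ratings, and we allow any concave relation between estimation error and decision error. The optimal rate is always the rating rate with the sample size replaced by $T^{2/3}(n+\log N)^{1/3}$.
- We prove a regret bound of $\tilde O(d\sqrt T)$ for generalized linear rewards. For a single leaky-ReLU unit, both $\mathrm{dc}_\Delta$ and the eluder dimension of the differences can be $e^{\Omega(d)}$.
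- We extend the exchange rate to every class with a bounded information ratio, including classes for which Thompson sampling is a poor strategy.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $z_+=\max\{z,0\}$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log T$.

**Table 1.** Regret for a class of $N$ bounded reward functions. The last two rows are optimal up to logarithmic factors.

| Algorithm | Feedback | Complexity of | Regret |
|---|---|---|---|
| FGTS (Zhang, 2022) | $T$ ratings | rewards | $\sqrt{\mathrm{dc}\,T\log N}$ |
| FGTS.CDB (Li et al., 2024) | $T$ comparisons | differences | $\sqrt{\mathrm{dc}_\Delta T\log N}$ |
| FGTS.CDB (this work) | $T$ comparisons | rewards | $\sqrt{\mathrm{dc}}\,T^{2/3}\log^{1/3}N$ |
| Algorithm 1 (this work) | $T$ comparisons, $n$ ratings | rewards | $\sqrt{\mathrm{dc}\log N}\,T^{2/3}(n+\log N)^{-1/6}$ |

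## 2 Related Work

**Dueling bandits with general reward classes.** Saha and Krishnamurthy (2022) obtained $\sqrt T$ regret with a polynomial dependence on the number of arms. Bounds that avoid this dependence use a complexity measure on pairs of arms. Examples are $\mathrm{dc}_\Delta$ (Li et al., 2024) and several eluder dimensions (Sekhari et al., 2023; Zhang et al., 2026; Ben Yahmed et al., 2026). Ben Yahmed et al. interpret their bound as showing that preferences are statistically as efficient as rewards. Our lower bound is consistent with their theorem, but shows that this interpretation fails for some classes.

**Reductions from preferences to rewards.** The closest work is Wang et al. (2023). They compare every choice with one fixed anchor. For a class of eluder dimension $d$, they bound the eluder dimension of the shifted class $\{r+c\}$ at scale $\epsilon$ by $O(d^{3/2}/\epsilon)$. Inserted in their regret theorem, this gives a $T^{3/4}$ rate. Balancing $\epsilon$ differently points to the $\sqrt d\,T^{2/3}$ of our Corollary 5.3, and we credit to them the idea of paying for an offset resolved on a grid. Their method needs one anchor, and hence one offset, for all rounds, and it does not count the regret of the anchor. Here the offset changes with the prompt and the opponent, and both arms are charged. We know of no earlier regret lower bound showing that the offset forces a loss.

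**Combining ratings and comparisons.** Shah et al. (2015) compared the two kinds of feedback for estimating unstructured scores and found the same dependence on the sample size. Mixed feedback has been studied for scoring (Fageot et al., 2026) and for best-arm identification (Zeng et al., 2026).

**Feel-Good Thompson sampling.** Our regret decomposition and potential argument follow Zhang (2022) and Li et al. (2024). Neu et al. (2024) combined Feel-Good posteriors with the information-directed sampling of Russo and Van Roy (2018), as we do in Theorem 6.3.

## 3 Problem Setting

**Contextual dueling bandits with a rating budget.** The learner knows a class $\{r_\theta:\theta\in\Theta\}$ of reward functions with values in $[-1,1]$. The true reward is $r_*=r_{\theta_*}$. We fix the range because our subject is not the curvature of the link function.

In round $t$ the learner receives a prompt $x_t$, which may depend on the past and which determines the available arms. It chooses two arms $a_t^1,a_t^2$, possibly equal, and observes $y_t\in\{\pm1\}$ with
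$$\mathbb P(y_t=y)=\exp\big(-\sigma(y\,\Delta r_*(x_t,a_t^1,a_t^2))\big).$$
Here $\sigma(z)=\log(1+e^{-z})$ and $\Delta r(x,a,b)=r(x,a)-r(x,b)$.

The learner may then request *ratings* $r_*(x_t,a)+\xi$ of any available arms, with independent noise $\xi\sim\mathcal N(0,1)$. Under every $\theta_*$, the expected total number of ratings must be at most $n$, where $0\le n\le T$. The case $n=0$ is the usual dueling problem.

**Learning objective.** Let $a_\theta$ be the greedy arm of $\theta$ at the current prompt, and let $\mathrm{gap}_\theta(x,a)=r_\theta(x,a_\theta)-r_\theta(x,a)$. We assume that maxima are attained and that all selections are measurable. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\frac{\mathrm{gap}_{\theta_*}(x_t,a_t^1)+\mathrm{gap}_{\theta_*}(x_t,a_t^2)}2 .$$

**Complexity of the reward class.** We measure the size of the class through a prior $p_0$.

**Assumption 3.1.** For a known $H\in[1,T]$, we have $p_0(\{\theta:\|r_\theta-r_*\|_\infty\le1/T\})\ge e^{-H}$.

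For the uniform prior on $N$ models, $H=\log N$ suffices.

From now on we omit the prompt when it is fixed. For a distribution $P$ on $\Theta$ and functions $f_\theta(a)$, define
$$\|f\|_P^2=\mathbb E\big[f_{\tilde\theta}(a_\theta)^2\big],\qquad \theta,\tilde\theta\sim P\text{ independent}.$$
A *gauge* is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(s)\ge3s$. The factor 3 is only a normalization. Every gauge satisfies $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$.

**Definition 3.2.** A gauge $\omega$ is a *decoupling modulus* of the class if, for every prompt, every $\theta'\in\Theta$ and every $P$, the errors $e_\theta=r_\theta-r_{\theta'}$ satisfy
$$\mathbb E_{\theta\sim P}[e_\theta(a_\theta)]\le\omega(\|e\|_P).$$

The linear case $\omega(s)=\sqrt{\mathrm{dc}}\,s$, with $\mathrm{dc}\ge9$, is the decoupling coefficient of Zhang (2022), required for every possible true model. The definition involves no pairs of arms.

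We also use the eluder dimension (Russo and Van Roy, 2013), in the fixed-reference form of Foster et al. (2020) and one prompt at a time. Call $(\theta_i,a_i)_{i\le l}$ an *eluder sequence* if, for some prompt, some $\theta'$ and some $\delta\ge1/T$,
$$|e_{\theta_i}(a_i)|>\delta\quad\text{and}\quad\sum_{i'<i}e_{\theta_i}(a_{i'})^2\le\delta^2\qquad\text{for all }i\le l.$$
Let $d_E\ge1$ bound the length of all such sequences. The original eluder dimension at scale $1/T$ is one such bound.

## 4 Algorithm Description

Algorithm 1 keeps two posteriors. For $j=1,2$, let
$$p_t^j(\theta)\propto p_0(\theta)\exp\Big(-\sum_{i<t}L_i^j(\theta)\Big),$$
$$L_t^j(\theta)=\frac12\sigma\big(y_t\Delta r_\theta(x_t,a_t^1,a_t^2)\big)+\frac{I_t^j}4\big(z_t^j-r_\theta(x_t,a_t^j)\big)^2-\mu F_t^j(\theta).\tag{4.1}$$
Here $I_t^j\in\{0,1\}$ indicates whether $a_t^j$ was rated, and $z_t^j$ is its rating. The Feel-Good term is $F_t^j(\theta)=\mathrm{gap}_\theta(x_t,a_t^{3-j})$.

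> **Algorithm 1** (FGTS.CDB with occasional ratings)
>
> Input: a prior $p_0$ and $\mu>0$. Set $\alpha=n/(2T)$. For $t=1,\dots,T$:
> 1. Observe $x_t$.
> 2. Independently for $j=1,2$, draw $\theta_t^j\sim p_t^j$ and set $a_t^j=a_{\theta_t^j}$.
> 3. Compare $a_t^1$ with $a_t^2$ and observe $y_t$.
> 4. Independently for $j=1,2$, request a rating of $a_t^j$ with probability $\alpha$.

The algorithm requests $n$ ratings in expectation. For $n=0$ it is exactly the algorithm of Li et al. (2024), with their hyperparameter $\eta$ set to $1/2$.

## 5 Main Results

Define the effective sample size and the corresponding accuracy by
$$T_{\rm eff}(H)=T^{2/3}(n+H)^{1/3},\qquad w(H)=\sqrt{H/T_{\rm eff}(H)}.$$

**Theorem 5.1.** Suppose that Assumption 3.1 holds and that the class has decoupling modulus $\omega$. Then Algorithm 1 with $\mu=H/(T\omega(w(H)))$ satisfies
$$\mathbb E[\mathrm{Regret}(T)]=O\big(T\,\omega(w(H))\big).$$

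The next theorem shows that this rate is right for every gauge and every budget.

**Theorem 5.2.** Let $\omega$ be any gauge, let $M\in[T]$, and let $0\le n\le T$. There are a class of at most $(5T)^M$ models with decoupling modulus $\omega$ and a fixed sequence of prompts such that every algorithm has, for some $\theta_*$,
$$\mathbb E[\mathrm{Regret}(T)]\ge10^{-3}\,T\min\{1,\omega(w(M))\}.$$

For $H=M\log(5T)$ we have $w(H)\le w(M)\sqrt{\log(5T)}$. Since the regret never exceeds $2T$, the two theorems match within a factor $O(\sqrt{\log(5T)})$.

**Corollary 5.3.** Let $n=0$. With the appropriate $\mu$, FGTS.CDB has expected regret
$$O\big(\sqrt{\mathrm{dc}}\,T^{2/3}H^{1/3}\big)\qquad\text{and}\qquad\tilde O\big(\sqrt{d_E}\,T^{2/3}H^{1/3}\big).$$
For $\mathrm{dc},d_E\ge9$ and $H\ge\log(5T)$, each bound is minimax optimal up to logarithmic factors whenever it is below $T$.

The class in Theorem 5.2 depends on $T$. The exponent $2/3$ also occurs for one simple class at all horizons.

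**Proposition 5.4.** For $\theta,x,a\in[0,1]$, let
$$r_\theta(x,a)=\frac\theta2+\frac14\big(x-|a-\theta|\big)_+.$$
This class has $\mathrm{dc}=9$, eluder dimension at most 9 at every scale, and $H=O(\log(3T))$. If $n=0$, every algorithm has expected regret at least $T^{2/3}/96$ for some $\theta_*$ and some constant prompt.

**Remark 5.5.** In this example, a rating of any arm estimates $\theta$ and so locates the best arm. Comparisons cancel the term $\theta/2$. What remains is the search for a narrow bump, as in Lipschitz bandits (Kleinberg, 2004).

**Remark 5.6.** At $n=T$, Theorem 5.1 gives $T\omega(\sqrt{H/T})$, which for linear $\omega$ is the rating rate of Zhang (2022). In this sense the data are worth $T_{\rm eff}$ ratings. With constant $\mathrm{dc}$, logarithmic $H$ and $n=T^\nu$ ratings, the optimal regret is $\tilde\Theta(T^{2/3-\nu/6})$. Thus any polynomial budget improves the exponent, but none with $\nu<1$ restores $\sqrt T$. The lower bound allows ratings to be scheduled adaptively, so random scheduling is nearly optimal.

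## 6 Extensions

### 6.1 Generalized Linear Rewards

Some nonlinear classes avoid the loss. Let
$$r_\theta(x,a)=\psi(\langle\theta,\phi(x,a)\rangle),$$
where $\theta$ and $\phi(x,a)$ lie in the unit ball of $\mathbb R^d$. Assume that $\psi(0)=0$ and that all difference quotients of $\psi:\mathbb R\to\mathbb R$ lie in $[1/\kappa,1]$. The activation acts on each arm before the difference is taken, so the preference is not a function of $\langle\theta,\phi(x,a)-\phi(x,b)\rangle$.

**Theorem 6.1.** Let $n=0$. With the uniform prior on the ball and $\mu$ as in Appendix A.4, FGTS.CDB satisfies
$$\mathbb E[\mathrm{Regret}(T)]=O\big(\kappa\sqrt{(d+\kappa^2)\,dT}\,\log(3T)\big).$$

This bound does not follow from the complexity of the differences.

**Proposition 6.2.** Let $\psi(z)=\max\{z,z/2\}$, so that $\kappa=2$, and let $d\ge2$. For some feature map, both $\mathrm{dc}_\Delta$ and the eluder dimension of $\{\Delta r_\theta\}$ at scale $1/5$ are at least $\lfloor e^{(d-1)/256}\rfloor$.

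### 6.2 Classes with a Bounded Information Ratio

Decoupling describes one way to explore, namely Thompson sampling. The exchange rate persists if we allow the best way. Call a gauge $\omega$ an *information modulus* if, for every prompt and every $P$, some distribution $\pi_P$ on arms satisfies
$$\mathbb E_{\theta\sim P}\mathbb E_{a\sim\pi_P}\,\mathrm{gap}_\theta(a)\le\omega\Big(\sqrt{\mathbb E_{a\sim\pi_P}\mathrm{Var}_{\theta\sim P}\,r_\theta(a)}\Big).$$
For linear $\omega$, this is a bound on the variance-based information ratio of Russo and Van Roy (2018).

**Theorem 6.3.** Suppose that Assumption 3.1 holds and that the class has information modulus $\omega$. Then the algorithm in Appendix A.6 has expected regret $O(T\omega(w(H)))$.

A decoupling modulus $\omega$ gives the information modulus $\sqrt2\,\omega$: let $\pi_P$ be the law of $a_\theta$ and average Definition 3.2 over $\theta'\sim P$. Hence Theorem 5.2 shows that this rate is also nearly optimal.

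## 7 Overview of Proof

This section gives the main steps behind Theorem 5.1. The theorems are proved in Appendix A, and the two lemmas below in Appendix B.

### 7.1 Regret Decomposition

Fix $j$, and write $a=a_t^j$, $b=a_t^{3-j}$ and $g_\theta=r_\theta-r_*$. Because $a$ is greedy for $\theta_t^j$,
$$\mathrm{gap}_{\theta_*}(a)=\big[g_{\theta_t^j}(a)-g_{\theta_t^j}(b)\big]-\big[F_t^j(\theta_t^j)-F_t^j(\theta_*)\big].$$
Let $\mathbb E_t$ denote expectation given the past and $x_t$. With a fresh sample $\tilde\theta\sim P=p_t^j$, define
$$s_t^2=\mathbb E_t\big[(g_{\tilde\theta}(a)-g_{\tilde\theta}(b))^2+\alpha\,g_{\tilde\theta}(a)^2\big],\qquad \mathrm{FG}_t=\mathbb E_t\big[F_t^j(\tilde\theta)-F_t^j(\theta_*)\big].$$

The arm $b$ is conditionally independent of $\theta_t^j$, so it can be averaged out. It leaves one number per model, the *offset* $c_\theta=\mathbb E_t[g_\theta(b)]\in[-2,2]$. Put $h_\theta=g_\theta-c_\theta$. Independence and Jensen's inequality give
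$$\mathbb E_t[\mathrm{gap}_{\theta_*}(a)]=\mathbb E_{\theta\sim P}[h_\theta(a_\theta)]-\mathrm{FG}_t,\tag{7.1}$$
$$\|h\|_P^2+\alpha\|h+c\|_P^2\le s_t^2.\tag{7.2}$$

### 7.2 Decoupling with an Offset

Definition 3.2 does not apply to $h_\theta$, which is not a difference of two models. We group the models into $O(m)$ cells of similar offset, and we compare each model with another one from its own cell instead of with $\theta_*$. The offsets then nearly cancel, at the price of a factor $\sqrt m$.

**Lemma 7.1.** Let $\omega$ be a decoupling modulus. For any $P$, any bounded offsets $c_\theta$ and any integer $m\ge1$, the functions $h_\theta=r_\theta-r_*-c_\theta$ satisfy
$$\mathbb E_{\theta\sim P}[h_\theta(a_\theta)]\le5\,\omega\Big(\sqrt m\,\|h\|_P+\frac{\|c\|_P}m\Big).$$

This lemma explains the exponents. Comparisons drive $\|h\|_P$ to about $\sqrt{H/T}$, and ratings drive $\|c\|_P$ to about $\sqrt{H/(n+H)}$. The best $m$ makes the argument of $\omega$ of order $\|h\|_P^{2/3}\|c\|_P^{1/3}$, which is $w(H)$.

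### 7.3 Potential-Based Analysis

The last ingredient is the potential bound of Zhang (2022) and Li et al. (2024), adapted to mixed feedback.

**Lemma 7.2.** Under Assumption 3.1, if $0<\mu\le1/2$, then
$$\sum_{t=1}^T\mathbb E\Big[\frac{s_t^2}{250\mu}-\mathrm{FG}_t\Big]\le\frac{4H}\mu+4\mu T.$$
This holds for any rule that selects the arms. It also holds if $F_t^j(\theta)$ is replaced by the average of $\mathrm{gap}_\theta$ over the two arms.

## 8 Conclusion

For reward classes of a given complexity, $T$ comparisons and $n$ ratings are worth $T^{2/3}(n+H)^{1/3}$ ratings in the worst case. FGTS.CDB achieves this exchange rate, and it keeps $\sqrt T$ regret on generalized linear rewards. Our results are statistical: they assume exact posterior sampling and a constant reward range. A factor of at most $O(\sqrt{\log T})$ remains between Theorems 5.1 and 5.2. It would also be interesting to characterize the classes that keep their rating rate.

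## A Proof of Main Results

In Appendices A.1, A.2 and A.6, put
$$\epsilon=\sqrt{H/T},\qquad\beta=\sqrt{H/(n+H)},\qquad w=w(H).$$
Since $H\le T$ and $n+H\le2T$,
$$w^3=\epsilon^2\beta,\qquad 2^{-1/6}\epsilon\le w\le1,\qquad \beta/w=w^2/\epsilon^2\ge2^{-1/3}.\tag{A.1}$$

### A.1 Proof of Theorem 5.1

Fix $j$ and $t$, and drop the subscript $P$. By (7.2), we have $\|h\|\le s_t$ and
$$\alpha\|c\|^2\le2\alpha\big(\|h\|^2+\|h+c\|^2\big)\le2s_t^2.$$
Thus $n\|c\|^2\le4Ts_t^2$. Adding $H\|c\|^2\le4H$ gives $\|c\|\le2\beta(1+s_t/\epsilon)$.

Take $m=\lceil\beta/w\rceil$. By (A.1), $m\le2\beta/w=2w^2/\epsilon^2$. Hence
$$\sqrt m\,\|h\|+\|c\|/m\le4w(1+s_t/\epsilon).$$
We have $\mu=\epsilon^2/\omega(w)$. With $z=s_t/\epsilon$, it follows that
$$5\omega\Big(\sqrt m\,\|h\|+\frac{\|c\|}m\Big)-\frac{s_t^2}{250\mu}\le\omega(w)\Big(20+20z-\frac{z^2}{250}\Big)\le C\omega(w)\tag{A.2}$$
for an absolute constant $C$.

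From $\omega(w)\ge3w$ and (A.1), we get $\mu\le1/2$ and $\mu\le\omega(w)$. Combining (7.1), Lemma 7.1, (A.2) and Lemma 7.2 yields
$$\sum_{t=1}^T\mathbb E[\mathrm{gap}_{\theta_*}(x_t,a_t^j)]\le CT\omega(w)+\frac{4H}\mu+4\mu T\le(C+8)T\omega(w).$$
Averaging over $j$ completes the proof. ∎

### A.2 Proof of Theorem 5.2

We start from the standard instance with one good arm per prompt (Auer et al., 2002; Agarwal et al., 2012). We add an offset that encodes which group contains the good arm.

**Construction.** Use (A.1) with $H=M$. Let $\bar\omega=\min\{\omega(w),3\}$, so that $\bar\omega\ge3w$. Set
$$D=\Big\lfloor\Big(\frac{\bar\omega}{3w}\Big)^2\Big\rfloor,\quad G=\Big\lceil\frac{2\beta}w\Big\rceil,\quad K=GD,\quad u=\frac w{24},\quad\gamma=u\sqrt D.$$
Then $1\le D\le w^{-2}$ and $2\le G\le4\beta/w$. Consequently,
$$2\le K\le4T,\qquad Gu\le\frac\beta6,\qquad\frac{\bar\omega}{102}\le\gamma\le\frac{\bar\omega}{72},\qquad\frac{\gamma^2}K\le\frac M{1152\,T}.\tag{A.3}$$

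The arms are $[K]$, and arm $k$ belongs to group $\lceil k/D\rceil$. Define
$$f_0=0,\qquad f_k(a)=u\lceil k/D\rceil+\gamma\mathbf 1\{a=k\}\quad(k\in[K]).$$
The prompts cycle through $[M]$, so prompt $i$ appears $T_i\le2T/M$ times. Let $\Theta=\{0,\dots,K\}^M$ and $r_\theta(i,a)=f_{\theta_i}(a)$. These rewards lie in $[0,1]$, and $|\Theta|\le(5T)^M$.

**The class has modulus $\omega$.** Fix a prompt, a reference index $k'$, and any joint law of an index $k$ and an arm $a$. Let $\pi$ be the law of $a$. Write
$$e_k(a)=f_k(a)-f_{k'}(a)=o_k+\gamma\mathbf 1\{a=k\}-\gamma\mathbf 1\{a=k'\},$$
where $o_k=0$ or $|o_k|\ge u$. Put $s^2=\mathbb E_k\|e_k\|_{L^2(\pi)}^2$. We show that $\mathbb E|e_k(a)|\le\omega(s)$.

Each $e_k$ varies by at most $2\gamma$ over the arms, so $\mathbb E|e_k(a)|\le s+2\gamma$. For $s\ge w$, this is at most $\omega(s)/3+\omega(w)/36\le\omega(s)$.

For $s<w$, define $\ell(a)=\max_ke_k(a)^2/\|e_k\|_{L^2(\pi)}^2$ on the support of $\pi$, with $0/0=0$. By the Cauchy–Schwarz inequality,
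$$\mathbb E|e_k(a)|\le s\Big(\sum_a\pi(a)\ell(a)\Big)^{1/2}.$$
Each term of the sum is at most 1.

Let $R$ be the set of arms outside the group of $k'$, with $R=[K]$ if $k'=0$. Obtain $R'$ from $R$ by deleting an arm of largest $\pi$-mass. Consider $a\in R'$. If $o_k=0$, then $e_k(a)=0$. Otherwise,
$$|e_k(a)|\le|o_k|+\gamma\le2\sqrt D\,|o_k|,\qquad \|e_k\|_{L^2(\pi)}^2\ge o_k^2\,\pi(R\setminus\{k\})\ge o_k^2\,\pi(R').$$
So $R'$ contributes at most $4D$ to the sum, and there are at most $D+1$ other arms. By concavity of $\omega$,
$$\mathbb E|e_k(a)|\le3\sqrt D\,s\le\omega(w)\,s/w\le\omega(s).$$

**Regret.** Draw the coordinates of $\theta_*$ independently. Each is $0$ with probability $1/2$ and is otherwise uniform on $[K]$. Let $\mathbb P_{ik}$ be the joint law of the other coordinates and the interaction, given that coordinate $i$ equals $k$.

At prompt $i$, let $N_{ik}$ count the plays of arm $k$ in either position, so that $\sum_kN_{ik}=2T_i$. Let $V_{ik}$ count the ratings of arm $k$ at prompt $i$, and let $V_i=\sum_kV_{ik}$. Each coordinate is $0$ with probability $1/2$, so the budget implies $\sum_i\mathbb E_{i0}V_i\le2n$.

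The offset cancels in comparisons. A rating of $a$ at prompt $i$ contributes divergence $f_k(a)^2/2\le\beta^2/36+\gamma^2\mathbf 1\{a=k\}$. The chain rule and Lemma C.4 therefore give
$$\mathrm{KL}(\mathbb P_{i0}\|\mathbb P_{ik})\le\mathbb E_{i0}\Big[\frac{\gamma^2}8N_{ik}+\gamma^2V_{ik}+\frac{\beta^2}{36}V_i\Big].$$
Let $Q_i$ be the average of this divergence over $k\in[K]$. By (A.3), $T_i\le2T/M$, $n\le T$ and $\beta^2n\le M$,
$$\sum_i\frac{T_i}TQ_i\le\frac M{1152\,T}\Big(\frac T{2M}+\frac{4n}M\Big)+\frac{\beta^2}{36}\cdot\frac{4n}M\le\frac{4.5}{1152}+\frac19<\frac18.$$
Pinsker's and Jensen's inequalities give
$$\frac1K\sum_{k=1}^K\mathbb E_{ik}\frac{N_{ik}}{2T_i}\le\frac1K+\sqrt{Q_i/2}.$$
Applying Jensen's inequality once more, the regret averaged over $\theta_*$ is at least
$$\frac\gamma2\sum_iT_i\Big(1-\frac1K-\sqrt{Q_i/2}\Big)\ge\frac{\gamma T}2\Big(1-\frac12-\frac14\Big)\ge\frac{\bar\omega T}{816}.\qquad∎$$

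### A.3 Proof of Corollary 5.3 and Proposition 5.4

*Proof of Corollary 5.3.* For $n=0$ we have $w(H)=(H/T)^{1/3}$. The upper bounds follow from Theorem 5.1 and Lemma C.3. For the lower bounds, apply Theorem 5.2 with $\omega(s)=\sqrt d\,s$, $d\ge9$, and $M=\lfloor H/\log(5T)\rfloor$. It remains to check that this class has $d_E\le d$.

The arms in an eluder sequence are distinct. Suppose position $i$ uses index $k$. If $o_k\ne0$, then $e_k=o_k$ on all but two arms. Hence $(i-3)o_k^2\le\delta^2<4Do_k^2$, and $i\le4D+2$. If $o_k=0$, then $a_i$ lies in the group of the reference, which happens at most $D$ times. Since $D\le d/9$, the length is at most $5D+2\le d$. ∎

*Proof of Proposition 5.4.* For all $x$ and $a$,
$$\tfrac14|\theta-\theta'|\le|r_\theta(x,a)-r_{\theta'}(x,a)|\le\tfrac34|\theta-\theta'|.$$
This gives the modulus $\omega(s)=3s$. It also forces $l-1<9$ at the last position $l$ of an eluder sequence, even if the prompts and references vary. The uniform prior satisfies Assumption 3.1 with $H=\max\{1,\log T\}$.

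Let $K=\lceil T^{1/3}\rceil+1$ and $x=1/(2K)$. The models $\theta_k=(2k-1)x$, $k\in[K]$, have disjoint bumps of height $\gamma=1/(8K)$. Let $N_k$ count the plays inside bump $k$, and let $\mathbb P_0$ be the law under which all comparisons are fair coins. By Lemma C.4,
$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta_k})\le\frac1K\sum_k\frac{\gamma^2}8\mathbb E_0N_k\le\frac T{256K^3}\le\frac18.$$
As in Appendix A.2, the regret averaged over $k$ is at least $\gamma T(1-1/K-1/4)\ge T/(32K)$. Finally, $K\le3T^{1/3}$. ∎

### A.4 Proof of Theorem 6.1

Here we group arms by their true reward, instead of grouping models by their offset. Set
$$J=d+\lceil512\kappa^2\rceil,\qquad L=1+\lceil\log_2(2T)\rceil,\qquad\Lambda=3\kappa\sqrt{2JL}.$$
For any $P$ and any bounded offsets, let $h_\theta=r_\theta-r_*-c_\theta$, $X=\mathbb E_P|h_\theta(a_\theta)|$ and $s=\|h\|_P$. We claim that
$$X\le\Lambda s+1/T.\tag{A.4}$$

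**Step 1: the true rewards of the sampled arms have small spread.** Let $\bar u=\mathbb E_Pr_*(a_\theta)$. Since $a_\theta$ is greedy, every arm $a$ satisfies $r_*(a)-r_*(a_\theta)\le h_\theta(a_\theta)-h_\theta(a)$. For independent $\theta,\tilde\theta\sim P$, Jensen's inequality and symmetry give
$$\mathbb E|r_*(a_\theta)-\bar u|\le2\,\mathbb E\big(r_*(a_{\tilde\theta})-r_*(a_\theta)\big)_+\le2(X+s).\tag{A.5}$$

**Step 2: linearization on shells.** Let $R_l=2^l/T$ for $0\le l<L$. Assign arm $a$ to the first shell $l$ with $|r_*(a)-\bar u|\le R_l$. Let $q_l$ be the probability that $a_\theta$ lies in shell $l$. Define $X_l$ and $s_l$ like $X$ and $s$, with $P$ conditioned on this event.

Divide $[\bar u-R_l,\bar u+R_l]$ into $J$ equal intervals with midpoints $u_1,\dots,u_J$. For $a$ in shell $l$, let $i(a)$ index the interval containing $r_*(a)$, and put
$$\ell_\theta(a)=\langle\theta,\phi(a)\rangle-\psi^{-1}(u_{i(a)}+c_\theta).$$
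This is a linear function of $\phi(a)$ and the one-hot encoding of $i(a)$, in dimension $d+J\le2J$. By the assumption on $\psi$,
$$|h_\theta(a)|\le|\ell_\theta(a)|+R_l/J,\qquad|\ell_\theta(a)|\le\kappa\big(|h_\theta(a)|+R_l/J\big).$$
Lemma C.2 and $J\ge512\kappa^2$ now yield
$$X_l\le\kappa\sqrt{2J}\,(s_l+2R_l/J)\le\kappa\sqrt{2J}\,s_l+R_l/8.$$

**Step 3: summation.** Since $\sum_lq_l^2s_l^2\le s^2$, we have $\sum_lq_ls_l\le\sqrt L\,s$. Every arm $a$ in shell $l$ satisfies $R_l\le1/T+2|r_*(a)-\bar u|$. With (A.5), this gives
$$X\le\kappa\sqrt{2JL}\,s+\frac1{8T}+\frac{X+s}2,$$
which implies (A.4).

**Regret.** The ball of radius $1/(2T)$ centered at $(1-1/(2T))\theta_*$ lies in the unit ball and within distance $1/T$ of $\theta_*$. So we may take $H=d\log(3T)$. If $H>T$, the theorem follows from the trivial bound $2T$. Otherwise set $\mu=\sqrt{H/T}/\Lambda\le1/2$. By (7.1), (7.2), (A.4) and Lemma 7.2,
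$$\mathbb E[\mathrm{Regret}(T)]\le1+T\max_{z\ge0}\Big(\Lambda z-\frac{z^2}{250\mu}\Big)+\frac{4H}\mu+4\mu T=O(\Lambda\sqrt{TH}).\qquad∎$$

### A.5 Proof of Proposition 6.2

We adapt the usual packing argument for ReLU functions (Dong et al., 2021). Let $K=\lfloor e^{(d-1)/256}\rfloor$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $v_1,\dots,v_K\in\mathbb R^{d-1}$ with $|\langle v_i,v_k\rangle|\le1/8$ for $i\ne k$. Put $v_0=0$, and consider a prompt with $2K$ arms $a_i,b_i$. Define
$$\theta_k=\frac{(1,v_k)}{\sqrt2},\qquad\phi(a_i)=\frac{(1/4,\,v_i)}3,\qquad\phi(b_i)=\frac{(-1/4,\,2v_i)}3.$$
With $z=\langle v_i,v_k\rangle$, we have
$$3\sqrt2\,\Delta r_{\theta_k}(b_i,a_i)=\psi(2z-1/4)-\psi(z+1/4).$$
This equals $-3/8$ for $|z|\le1/8$, and $1/2$ for $z=1$. Hence
$$(\Delta r_{\theta_k}-\Delta r_{\theta_0})(b_i,a_i)=\zeta\mathbf 1\{i=k\},\qquad\zeta=\frac7{24\sqrt2}>\frac15.$$
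So the $K$ pairs form an eluder sequence for the differences.

After optimizing its free parameter, the definition of $\mathrm{dc}_\Delta$ in Li et al. (2024) reads as follows. For every joint law of a model and a pair, the mean of $\Delta r_\theta-\Delta r_*$ is at most $\sqrt{\mathrm{dc}_\Delta}$ times its root mean square under the product of the two marginals. Take $\theta_*=\theta_0$ and the uniform law on the triples $(\theta_k,b_k,a_k)$. Then $\zeta\le\sqrt{\mathrm{dc}_\Delta}\,\zeta/\sqrt K$, so $\mathrm{dc}_\Delta\ge K$. ∎

### A.6 Proof of Theorem 6.3

**Algorithm.** Take $m$ and $\mu$ as in Appendix A.1. Keep only the posterior $p_t^1$, with $F_t^1(\theta)$ equal to the average of $\mathrm{gap}_\theta$ over the two arms.

In round $t$, let $P=p_t^1$ and $\bar r=\mathbb E_Pr_\theta$. Choose $a_t^2=b\in\arg\max_a\bar r(a)$, and set $c_\theta=r_\theta(b)-\bar r(b)$. Apply Lemma C.1 to $c_\theta$. This gives cells with probabilities $q_k$, conditional laws $P_k$ and standard deviations $v_k$. Draw $a_t^1$ from $\pi=\sum_kq_k\pi_{P_k}$, and rate it with probability $\alpha$.

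**Analysis.** Let $h_\theta=r_\theta-\bar r-c_\theta$, and take norms in $L^2(P\otimes\pi)$. The functions $h_\theta(a)$ and $h_\theta(a)+c_\theta$ are the centered versions of $\Delta r_\theta(a,b)$ and $r_\theta(a)$. The mean minimizes squared error, so (7.2) holds. Since also $|c_\theta|\le2$, (A.2) holds.

Let $\rho_k$ be the norm of $h$ in $L^2(P_k\otimes\pi_{P_k})$. Then
$$\sum_kq_k^2\rho_k^2\le\|h\|^2,\qquad\mathbb E_{a\sim\pi_{P_k}}\mathrm{Var}_{P_k}r_\theta(a)\le(\rho_k+v_k)^2.$$
Using $\mathbb E_Pc_\theta=0$ and the information modulus in each cell, we obtain
$$\mathbb E_{P\otimes\pi}\,\mathrm{gap}_\theta(a)=\sum_kq_k\,\mathbb E_{P_k\otimes\pi_{P_k}}\big[\mathrm{gap}_\theta(a)+h_\theta(a)\big]\le2\sum_kq_k\,\omega(\rho_k+v_k).$$
By (B.1) below, this is at most $5\omega(\sqrt m\|h\|+\|c\|/m)$. The arm $b$ minimizes $\mathbb E_P\,\mathrm{gap}_\theta(\cdot)$, so it obeys the same bound. Therefore the conditional regret of round $t$ satisfies
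$$\mathbb E_t[F_t^1(\theta_*)]=\mathbb E_t[F_t^1(\tilde\theta)]-\mathrm{FG}_t\le C\omega(w)+\frac{s_t^2}{250\mu}-\mathrm{FG}_t.$$
Lemma 7.2 completes the proof as in Appendix A.1. ∎

## B Proof of Lemmas in Section 7

### B.1 Proof of Lemma 7.1

Apply Lemma C.1 to $c_\theta$ with $\theta\sim P$. Let $P_k$ be $P$ conditioned on cell $k$, and let $\rho_k=\|h\|_{P_k}$. Draw $\theta,\theta',\tilde\theta$ independently from $P_k$. We have the identity
$$h_\theta(a_\theta)=(r_\theta-r_{\theta'})(a_\theta)+h_{\theta'}(a_\theta)+(c_{\theta'}-c_\theta).$$
The last term has mean zero, and the middle term has mean at most $\rho_k$.

For the first term, apply Definition 3.2 to $P_k$ with reference $\theta'$, and average over $\theta'$. Since $\omega(\sqrt{\cdot})$ is concave, its mean is at most
$$\omega\Big(\sqrt{\mathbb E\,(r_{\tilde\theta}-r_{\theta'})(a_\theta)^2}\Big).$$
Now $r_{\tilde\theta}-r_{\theta'}=(h_{\tilde\theta}-h_{\theta'})+(c_{\tilde\theta}-c_{\theta'})$. Evaluated at $a_\theta$, the two summands have $L^2$ norms at most $\sqrt2\rho_k$ and $\sqrt2v_k$. Using $\omega(s)\ge3s$, we get
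$$\mathbb E_{P_k}[h_\theta(a_\theta)]\le\sqrt2\,\omega(\rho_k+v_k)+\rho_k\le2\,\omega(\rho_k+v_k).$$

Restricting the expectation in $\|h\|_P^2$ to the event that both samples lie in the same cell gives $\sum_kq_k^2\rho_k^2\le\|h\|_P^2$. There are at most $4m$ cells, so $\sum_kq_k\rho_k\le2\sqrt m\,\|h\|_P$. Concavity and Lemma C.1 yield
$$2\sum_kq_k\,\omega(\rho_k+v_k)\le2\,\omega\Big(2\sqrt m\,\|h\|_P+\frac{5\|c\|_P}{2m}\Big)\le5\,\omega\Big(\sqrt m\,\|h\|_P+\frac{\|c\|_P}m\Big).\tag{B.1}$$
This proves the lemma. ∎

### B.2 Proof of Lemma 7.2

Let $\Delta L_t(\theta)=L_t^j(\theta)-L_t^j(\theta_*)$, and define
$$Z_t=\mathbb E\log\mathbb E_{\theta\sim p_0}\exp\Big(-\sum_{i\le t}\Delta L_i(\theta)\Big).$$
By the definition of the posterior and $\log z\le z-1$,
$$Z_t-Z_{t-1}\le\mathbb E\,\mathbb E_{\tilde\theta\sim p_t^j}\big[e^{-\Delta L_t(\tilde\theta)}-1\big].$$

Condition on the past, the prompt, both arms and $\tilde\theta$. Write
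$$U=\big(g_{\tilde\theta}(a_t^1)-g_{\tilde\theta}(a_t^2)\big)^2\le16,\qquad V=g_{\tilde\theta}(a_t^j)^2\le4,\qquad F=F_t^j(\tilde\theta)-F_t^j(\theta_*)\in[-2,2].$$
By Lemma C.4, the comparison factor of $e^{-\Delta L_t}$ has mean at most $e^{-U/80}\le1-U/90$. The rating factor is independent of it and has mean $1-\alpha+\alpha e^{-V/8}\le1-\alpha V/11$. Both steps use $e^{-z}\le1-z+z^2/2$ for $z\ge0$. The product of the two bounds is at most $1-(U+\alpha V)/90$.

Since $|\mu F|\le1$, we have $e^{-1}\le e^{\mu F}\le1+\mu F+4\mu^2$. As $90e<250$, the conditional mean of $e^{-\Delta L_t(\tilde\theta)}-1$ is at most $\mu F+4\mu^2-(U+\alpha V)/250$. Summing over $t$ and using $Z_0=0$ gives
$$\sum_{t=1}^T\mathbb E\Big[\frac{s_t^2}{250}-\mu\,\mathrm{FG}_t\Big]\le-Z_T+4\mu^2T.$$

If $\|r_\theta-r_*\|_\infty\le1/T$, then the 1-Lipschitz property of $\sigma$ gives
$$\mathbb E\,\Delta L_t(\theta)\le\frac1T+\frac1{4T^2}+\frac{2\mu}T\le\frac3T.$$
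Restrict the integral in $Z_T$ to these $\theta$ and apply Jensen's inequality. This gives $-Z_T\le H+3\le4H$. Dividing by $\mu$ proves the lemma. ∎

## C Auxiliary Lemmas

**Lemma C.1.** Let $c$ be a random variable with $\mathbb Ec^2=\tau^2$, and let $m\ge1$ be an integer. There is a partition of $\mathbb R$ into at most $4m$ cells such that $\sum_kq_kv_k\le5\tau/(2m)$. Here $q_k$ is the probability of cell $k$, and $v_k$ is the conditional standard deviation of $c$ in that cell. Null cells are ignored.

*Proof.* Assume $\tau>0$, since otherwise one cell suffices. On an interval, the standard deviation is at most half the length. We use three types of cells.

1. Divide $(-\tau,\tau)$ into $2m$ equal intervals. They contribute at most $\tau/(2m)$.
2. For $1\le i<m$ and each sign, take the cell $\{\tau m/(i+1)\le\pm c<\tau m/i\}$. Its length is $\tau m/(i(i+1))$, which is at most $2c^2/(\tau m)$ for every $c$ in the cell. These cells contribute at most $\mathbb Ec^2/(\tau m)=\tau/m$.
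3. The last cell $\{|c|\ge\tau m\}$ has probability $q\le m^{-2}$. It contributes at most $\sqrt q\,\tau\le\tau/m$. ∎

**Lemma C.2** (Linear decoupling; cf. Zhang, 2022). Let $(v,\phi)$ be jointly distributed bounded vectors in $\mathbb R^D$, and let $\tilde v$ be an independent copy of $v$. Then $\mathbb E|\langle v,\phi\rangle|\le\sqrt{D\,\mathbb E\langle\tilde v,\phi\rangle^2}$.

*Proof.* Let $\Sigma=\mathbb E\phi\phi^\top$. Almost surely $\phi$ lies in the range of $\Sigma$, so $|\langle v,\phi\rangle|\le\|v\|_\Sigma\|\phi\|_{\Sigma^+}$. Apply the Cauchy–Schwarz inequality and $\mathbb E\|\phi\|_{\Sigma^+}^2\le D$. ∎

Bounds of the next type are known (Foster et al., 2020, 2021). We include a direct proof.

**Lemma C.3.** The gauge $\omega(s)=1/T+3\sqrt{d_E}\log(3T)\,s$ is a decoupling modulus.

*Proof.* Fix a prompt, $\theta'$ and $P$, and let $s=\|e\|_P$. For $\delta\ge1/T$, suppose that the event $\{|e_\theta(a_\theta)|>\delta\}$ has probability $q>0$. Draw $\theta_1,\dots,\theta_{2d_E}$ independently from $P$ conditioned on this event. For $i\ne i'$, we have $\mathbb E\,e_{\theta_i}(a_{\theta_{i'}})^2\le s^2/q^2$.

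The indices $i$ with $\sum_{i'<i}e_{\theta_i}(a_{\theta_{i'}})^2\le\delta^2$ form an eluder sequence. So at least $d_E$ indices violate this inequality, and Markov's inequality gives $d_E\le2d_E^2s^2/(q\delta)^2$. Thus $q\le\sqrt{2d_E}\,s/\delta$. Integrating over $\delta\in[1/T,2]$ gives
$$\mathbb E|e_\theta(a_\theta)|\le1/T+\sqrt{2d_E}\log(2T)\,s.\qquad∎$$

**Lemma C.4.** Let $Q_u(y)=e^{-\sigma(yu)}$ for $y\in\{\pm1\}$. For $u,v\in[-2,2]$,
$$\mathrm{KL}(Q_u\|Q_v)\le\frac{(u-v)^2}8,\qquad\sum_y\sqrt{Q_u(y)Q_v(y)}\le e^{-(u-v)^2/80}.$$

*Proof.* Write $Q_u(y)=e^{yu/2-A(u)}$, where $A(u)=\log(2\cosh(u/2))$. On $[-2,2]$ we have $1/10\le A''\le1/4$. The divergence equals $A(v)-A(u)-A'(u)(v-u)$, which gives the first bound. The logarithm of the sum equals $A(\frac{u+v}2)-\frac{A(u)+A(v)}2$, which gives the second. ∎
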